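# A Short Regret Analysis of Delay-Adapted Policy Optimization for Adversarial MDP with Delayed Bandit Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lancewicki, Rosenberg and Sotnikov (2023) showed that Delay-Adapted Policy Optimization (DAPO) has near-optimal regret in tabular adversarial MDPs with delayed bandit feedback. We give a short, self-contained proof of their theorem, for the same algorithm and with high probability, treating known and unknown transitions together. At each state, one scalar controls every effect of an episode's delay: the fraction of the total exponential weight that survives while its feedback is pending. The estimation noise is handled by applying Markov's inequality to the exponential-weights potential itself. As a by-product, the bound for known transitions no longer depends on the maximal delay.

## 1 Introduction

Policy Optimization (PO) learns to act in a Markov decision process (MDP) by running an online learner at every state. When feedback is delayed, these learners receive evaluations of policies that they have already abandoned. Lancewicki, Rosenberg and Sotnikov (2023), henceforth LRS, addressed this with the DAPO algorithm. Their main theorem (LRS, Theorem 3.1) bounds its regret by $\tilde{\mathcal O}(H^2\sqrt{SAK}+H^3\sqrt{K+D})$ for known transitions and by $\tilde{\mathcal O}(H^3S\sqrt{AK}+H^3\sqrt D)$ for unknown transitions. Here $S$, $A$ and $K$ count states, actions and episodes, $H$ is the horizon, and $D$ is the total delay.

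Their proof splits the regret into five terms and is carried out once for each setting. It uses four concentration events for known transitions and six for unknown transitions. It also imports Freedman's inequality, a concentration lemma of Luo et al. (2021), a delayed regret bound of Thune et al. (2019), and a substantial lemma of Jin et al. (2020; 2022) on occupancy measures.

**Our Contributions.** We prove the theorem with a two-term decomposition. Besides Markov's inequality, the only concentration result we import is Bernstein's inequality for coin flips, which validates the algorithm's confidence sets. Three observations shorten the argument.

1. *One scalar measures the delay.* The surviving fraction of weight is a lower bound on DAPO's delay-adapted ratio at every action, and it also controls the movement of the policy (Lemma 4.4). Drift and delay-induced bias become a single error term.
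2. *The potential can be concentrated directly.* We take conditional expectations before expanding the exponential. The learner's estimated loss and its square then need no separate two-step treatment by a regret bound and deviation bounds (Lemma 4.5).
3. *Occupancy measures are monotone in the transition kernel.* Comparing the confidence set with two unnormalized kernels reduces the occupancy lemma to counting gained and lost mass (Lemma 4.8).

### 1.1 Additional Related Work

We know of no other proof of the theorem for DAPO. Later work obtains better rates with other algorithms. Van der Hoeven et al. (2023) achieve optimal expected regret for known transitions by optimizing over occupancy measures. Kulkarni et al. (2026) achieve $\sqrt S$ dependence under delays and unknown transitions, using geometric resampling with rejection. Without delays, Levy et al. (2026) give a model-free method, and Li and Tsuchiya (2026) improve the horizon dependence of PO while still relying on the occupancy lemma.

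Several of our ingredients are borrowed. The decomposition is the value difference argument (Kakade and Langford, 2002; Even-Dar et al., 2009) with the bonuses of Luo et al. (2021), in the undilated form of LRS. Shifting losses to make them nonnegative also appears in LRS. The potential is that of Hedge (Freund and Schapire, 1997). Lemma 4.2 is standard (e.g., Zhang, 2005), and inequality (6) is the implicit exploration argument of Neu (2015).

Processing feedback in arrival order and counting pending episodes are standard devices (Joulani et al., 2016; Thune et al., 2019; Ryabchenko et al., 2026). The closest relative of Lemma 4.4 is the multiplicative comparison of iterates that György and Joulani (2021) use for delayed bandits. Paying a factor $1+1/H$ per step is familiar from Azar et al. (2017).

## 2 Preliminaries

The MDP has $S$ states, $A$ actions, horizon $H$, initial state $s_{\rm init}$ and transitions $p_h(s'\mid s,a)$. An oblivious adversary fixes costs $c^k_h(s,a)\in[0,1]$ and integer delays $d^k\ge0$ for $k\in[K]$. In episode $k$ the learner plays a policy $\pi^k$ and generates a trajectory $(s^k_h,a^k_h)_h$. The costs along this trajectory are revealed at the end of episode $k+d^k$.

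Let $V^\pi_h(s;c)$ and $Q^\pi_h(s,a;c)$ be the expected costs-to-go of $\pi$. The regret is

$$R_K=\sum_{k=1}^K\Big(V_1^{\pi^k}(s_{\rm init};c^k)-V_1^{\pi^*}(s_{\rm init};c^k)\Big),$$

where $\pi^*$ is a best fixed policy. It is not random, because the adversary is oblivious.

**Additional notations.** We write $V^k_h,Q^k_h$ for the values of $\pi^k$ under $c^k$. The probabilities of visiting $s$ at step $h$ under $\pi^k$ and $\pi^*$ are $q^k_h(s)$ and $q^*_h(s)$, and $q^k_h(s,a)=q^k_h(s)\pi^k_h(a\mid s)$. Set $D=\sum_kd^k$, $d_{\max}=\max_kd^k$ and $\iota=\ln(10HSAK/\delta)$ for $\delta\in(0,1)$. The symbols $\lesssim$ and $\mathcal O$ hide only absolute constants. Operations on vectors are coordinatewise.

**Late feedback.** Replacing $d^k$ by $\min\{d^k,K-k\}$ changes none of the policies played. We therefore assume $k+d^k\le K$ and use $D$ and $d_{\max}$ only as upper bounds.

## 3 DAPO for Tabular MDP

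We recall the algorithm of LRS in a form that covers both settings. For known transitions let $\mathcal P^k=\{p\}$. For unknown transitions, let $n^k_h(s,a)$ count the visits to $(h,s,a)$ in the episodes $j$ with $j+d^j<k$. Let $\bar p^k_h(\cdot\mid s,a)$ be the corresponding empirical frequencies, or zero if there are no visits. Then $\mathcal P^k$ consists of the transition functions $p'$ that satisfy, at every $(h,s,a,s')$,

$$|p'-\bar p^k|\le4\sqrt{\bar p^k\alpha}+10\alpha,\qquad \alpha=\frac{\iota}{\max\{1,n^k_h(s,a)\}}.\tag{1}$$

Let $\overline q^k_h(s)$ and $\underline q^k_h(s)$ be the largest and smallest probabilities, over $\mathcal P^k$, that $\pi^k$ visits $s$ at step $h$. Multiplying by $\pi^k_h(a\mid s)$ gives $\overline q^k_h(s,a)$ and $\underline q^k_h(s,a)$.

> **Algorithm 1: DAPO (LRS).** In episode $k$, play
>
> $$\pi^k_h(a\mid s)\propto\exp\Big(-\eta\sum_{j:\,j+d^j<k}\big(\hat Q^j_h(s,a)-B^j_h(s,a)\big)\Big).$$
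>
> When the feedback of episode $k$ arrives, set $L^k_h=\sum_{h'\ge h}c^k_{h'}(s^k_{h'},a^k_{h'})$ and compute
>
> $$r^k_h(s,a)=\frac{\pi^k_h(a\mid s)}{\max\{\pi^k_h(a\mid s),\pi^{k+d^k}_h(a\mid s)\}},\qquad \hat Q^k_h(s,a)=r^k_h(s,a)\frac{\mathbb I\{s^k_h=s,a^k_h=a\}L^k_h}{\overline q^k_h(s,a)+\gamma},$$
>
> $$\beta^k_h(s,a)=H\,\frac{3\gamma+2\big(\overline q^k_h(s,a)-\underline q^k_h(s,a)\big)}{\overline q^k_h(s,a)+\gamma},\qquad b^k_h(s)=\sum_ar^k_h(s,a)\,\pi^{k+d^k}_h(a\mid s)\,\beta^k_h(s,a).$$
>
> Then, going backward from $U^k_{H+1}=0$, compute
>
> $$B^k_h(s,a)=b^k_h(s)+\max_{p'\in\mathcal P^k}\langle p'_h(\cdot\mid s,a),U^k_{h+1}\rangle,\qquad U^k_h(s)=\langle\pi^k_h(\cdot\mid s),B^k_h(s,\cdot)\rangle.$$

Directly from the definitions,

$$r^k\pi^{k+d^k}=\min\{\pi^k,\pi^{k+d^k}\},\qquad 0\le\beta^k\le3H,\qquad 0\le B^k\le3H^2.\tag{2}$$

**Theorem 3.1.** *Run DAPO with $\eta=\eta_0:=\big(H^2SAK+H^4(K+D)\big)^{-1/2}$ and $\gamma=2\eta H$. With probability at least $1-\delta$, the regret for known transitions satisfies*

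$$R_K\le20\,\iota\,\big(H^2\sqrt{SAK}+H^3\sqrt{K+D}\big),\tag{3}$$

*and the regret for unknown transitions satisfies*

$$R_K\lesssim H^3S\sqrt{AK}\,\iota+H^3\sqrt D\,\iota+H^3S^2A\min\{d_{\max},\sqrt D\}+H^4S^3A\,\iota^2.\tag{4}$$

These bounds imply the full bounds of LRS (Theorems B.1 and C.1), including logarithms and lower-order terms. Their term $H^4d_{\max}\iota$ is absent from (3), although no episodes are skipped. Their term $H^4S^2Ad_{\max}$ is reduced by a factor of at least $H$ in (4).

**Remark 3.2 (The learning rate).** For unknown transitions, LRS print $\eta=H\eta_0$ in the statement but substitute $\eta_0$ in the proof. With $H\eta_0$, their final inequality would give a term $H^4\sqrt{K+D}$. Theorem 3.1 uses the value they analyze. Appendix A covers the printed value as well, at the price of an additive term $H^8(1+d_{\max})^2$. Their Theorem 3.1 suppresses additive terms in $d_{\max}$, but this term is quadratic whereas the one displayed in their Theorem C.1 is linear.

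## 4 Regret Analysis

Until the final tuning, $\eta>0$ is arbitrary and $\gamma=2\eta H$, so that $0\le\eta\hat Q^k\le1/2$. Section 4.5 is needed only for unknown transitions.

### 4.1 The good event

**Arrival order.** Write $j\prec k$ if $(j+d^j,j)$ precedes $(k+d^k,k)$ lexicographically. Let

$$W^k=\{j\prec k:\ j+d^j\ge k\},\qquad N^j=|\{k:\ j\in W^k\}|.$$

Thus $W^k$ is the feedback processed while episode $k$ waits. Let $m$ be the largest number of intervals $[k,k+d^k]$ that share a point.

**Lemma 4.1.** *We have $\sum_jN^j\le D$ and $N^j\le m\le1+\min\{d_{\max},\sqrt{2D}\}$.*

*Proof.* The sum counts unordered pairs of intersecting intervals, and $[k,k+d^k]$ meets at most $d^k$ intervals that start later. Every interval counted by $N^j$ contains $j+d^j$, so $N^j\le m$. Finally, $m$ intervals through one point have distinct left endpoints, so their lengths are at least $0,1,\dots,m-1$. ∎

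Generate the trajectory of each episode from its policy and its own independent random seed. Let $\mathbb E_k$ denote expectation given the seeds of all $j\prec k$. By induction on $t$, both $\pi^t$ and $n^t$ depend only on the seeds of episodes with $j+d^j<t$. Hence $\pi^k,\pi^{k+d^k},n^k,r^k,\beta^k$ and $B^k$ are fixed under $\mathbb E_k$, while trajectory $k$ is a fresh run of $\pi^k$.

**Lemma 4.2.** *Let each $Y_k>0$ be a bounded function of the seeds of the episodes $j\preceq k$. With probability at least $1-e^{-\iota}$,*

$$\sum_k\ln Y_k\le\iota+\sum_k\ln\mathbb E_kY_k\le\iota+\sum_k(\mathbb E_kY_k-1).\tag{5}$$

*Proof.* Conditioning in arrival order shows that $\prod_kY_k/\mathbb E_kY_k$ has mean one. Apply Markov's inequality, and then $\ln y\le y-1$. ∎

**Weights.** Fix $(h,s)$ and omit it from the notation, so that $\pi^k,Q^k,q^k$ and so on are vectors indexed by actions. Put $C^k=3H^2-B^k\ge0$ and $\ell^k=\hat Q^k+C^k\ge0$. For a set $I$ of episodes let $w_I=\exp(-\eta\sum_{j\in I}\ell^j)$. Constant shifts cancel under normalization, so $\pi^t\propto w_{\{j:\,j+d^j<t\}}$. Define a distribution $x^k$ and a number $Z^k$ by

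$$x^k\propto w_{\{j:\,j\prec k\}},\qquad Z^k=\langle x^k,e^{-\eta\ell^k}\rangle\in(0,1].$$

Then $x^k$ is fixed under $\mathbb E_k$, and processing episode $k$ multiplies the total weight by $Z^k$.

The *good event* is that $p\in\mathcal P^k$ for all $k$, and that (5) holds for the following sequences:

- $Y_k=Z^k$, at every $(h,s)$;
- $Y_k=\exp(\eta\langle v^k,\hat Q^k\rangle)$, for $v^k=\pi^*$ and for $v^k=(N^k/m)x^k$, at every $(h,s)$;
- for unknown transitions, $Y_k=e^{-X_k}$, with $X_k$ defined in Section 4.5.

**Lemma 4.3 (The Good Event).** *The good event has probability at least $1-\delta$. On it, both choices of $v^k$ satisfy*

$$\sum_k\langle v^k,\hat Q^k-Q^k\rangle\le\iota/\eta.\tag{6}$$

*Proof.* By Lemma 4.2, and Lemma 4.7 for unknown transitions, the failure probability is at most $(3HS+1)e^{-\iota}+\delta/2\le\delta$.

At most one coordinate of $\hat Q^k$ is nonzero, and $\eta v^k\hat Q^k\le\eta H/(\overline q^k+\gamma)$. Using $e^z-1\le z/(1-z)$ for $z<1$, and then $q^k\le\overline q^k$, we get

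$$\mathbb E_k e^{\eta\langle v^k,\hat Q^k\rangle}-1\le\sum_a\frac{\eta\,v^k(a)\,q^k(a)\,Q^k(a)}{\overline q^k(a)+\gamma-\eta H}\le\eta\langle v^k,Q^k\rangle.$$

Now (5) gives (6). ∎

### 4.2 Proof of the main theorem

Work on the good event and define

$$\mathrm{Reg}_h(s)=\sum_k\Big(\big\langle\pi^k_h(\cdot\mid s)-\pi^*_h(\cdot\mid s),\,Q^k_h(s,\cdot)-B^k_h(s,\cdot)\big\rangle-b^k_h(s)\Big),$$

$$\mathrm{Bonus}=\sum_kU^k_1(s_{\rm init}),\qquad \mathrm{Gap}=\sum_{k,h,s}\big(\overline q^k_h(s)-\underline q^k_h(s)\big).$$

Fix $k$ and let $G_h=V^k_h-U^k_h$. Since $p\in\mathcal P^k$, the Bellman equations give $Q^k_h-B^k_h+b^k_h\le c^k_h+\langle p_h,G_{h+1}\rangle$. So the $k$th summand of $\mathrm{Reg}_h(s)$ is at least

$$G_h(s)-\sum_a\pi^*_h(a\mid s)\big(c^k_h(s,a)+\langle p_h(\cdot\mid s,a),G_{h+1}\rangle\big).$$

Averaged over $s\sim q^*_h$ and summed over $h$, this telescopes to $G_1(s_{\rm init})-V_1^{\pi^*}(s_{\rm init};c^k)$. Therefore

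$$R_K\le\sum_{h,s}q^*_h(s)\,\mathrm{Reg}_h(s)+\mathrm{Bonus}.\tag{7}$$

Lemmas 4.5 and 4.6 bound the two terms and yield

$$R_K\le\frac{3H\iota}{\eta}+16\eta H^5(K+D)+6\eta H^3SAK+4H^3m\iota+2H\,\mathrm{Gap}.\tag{8}$$

Take $\eta=\eta_0$. Since $m\le2\sqrt{K+D}$ and $\iota>2$, the first four terms sum to at most $(11\iota+16)H/\eta_0\le20\iota H/\eta_0$. For known transitions $\mathrm{Gap}=0$, which gives (3). For unknown transitions, Lemmas 4.8 and 4.1 give (4). ∎

### 4.3 Bound on Reg

Fix $(h,s)$ again. The fraction of the total weight that survives while episode $k$ waits is

$$\rho^k=\prod_{j\in W^k}Z^j\in(0,1].$$

**Lemma 4.4.** *At every action, $r^k\ge\rho^k$ and $\min\{\pi^k,\pi^{k+d^k}\}\ge\rho^kx^k$.*

*Proof.* Let $w,w',w''$ be the weight vectors that normalize to $\pi^k,\pi^{k+d^k},x^k$. Their index sets increase and the losses are nonnegative, so $w\ge w'\ge w''$. Also $\rho^k=\|w''\|_1/\|w\|_1$. Hence $\rho^kx^k=w''/\|w\|_1$ lies below both $w/\|w\|_1$ and $w'/\|w'\|_1$. Moreover $\pi^k/\pi^{k+d^k}\ge\|w'\|_1/\|w\|_1\ge\rho^k$, and $r^k=\min\{1,\pi^k/\pi^{k+d^k}\}$. ∎

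**Lemma 4.5.** *On the good event, $\mathrm{Reg}_h(s)\le3\iota/\eta+16\eta H^4(K+D)+4H^2m\iota$.*

*Proof.* **The potential.** The total weight starts at $A$ and ends at no less than $\exp(-\eta\sum_k\langle\pi^*,\ell^k\rangle)$. Thus $-\sum_k\ln Z^k\le\ln A+\eta\sum_k\langle\pi^*,\ell^k\rangle$. Apply (5) to $Z^k$ and (6) to $\pi^*$, and use $\ln A\le\iota$:

$$\sum_k\mathbb E_k[1-Z^k]\le-\sum_k\ln\mathbb E_kZ^k\le3\iota+\eta\sum_k\langle\pi^*,Q^k+C^k\rangle.\tag{9}$$

**One step.** Since $\underline q^k\le q^k\le\overline q^k$ and $\eta H^2=\gamma H/2$,

$$\mathbb E_k\big[\hat Q^k-\eta(\hat Q^k)^2\big]\ge r^k\,\frac{q^kQ^k-\eta H^2}{\overline q^k+\gamma}\ge r^k\Big(Q^k-\frac{\beta^k}{2}\Big).\tag{10}$$

The left side is also nonnegative, because $\eta\hat Q^k\le1/2$. As $r^k\ge\rho^k$, it is therefore at least $\rho^k(Q^k-\beta^k)$, whatever the sign of $Q^k-\beta^k$. Now use $1-e^{-z}\ge z-z^2/2$ for $z\ge0$, together with $(\ell^k)^2/2\le(\hat Q^k)^2+9H^4$ and $C^k\ge\rho^kC^k$:

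$$\begin{aligned}\frac1\eta\,\mathbb E_k[1-Z^k]&\ge\langle\rho^kx^k,Q^k+C^k\rangle-\langle\rho^kx^k,\beta^k\rangle-9\eta H^4\\&\ge\langle\pi^k,Q^k+C^k\rangle-4H^2(1-\rho^k)-b^k-9\eta H^4.\end{aligned}$$

The second line follows from Lemma 4.4. Indeed, $\pi^k-\rho^kx^k$ is nonnegative with mass $1-\rho^k$, we have $Q^k+C^k\le4H^2$, and $\langle\rho^kx^k,\beta^k\rangle\le b^k$ by (2). Sum over $k$ and compare with (9). The constant in $C^k$ cancels, leaving

$$\mathrm{Reg}_h(s)\le\frac{3\iota}\eta+9\eta H^4K+4H^2\sum_k(1-\rho^k).$$

**The lost weight.** We have $1-\rho^k\le\sum_{j\in W^k}(1-Z^j)\le\eta\sum_{j\in W^k}\langle x^j,\ell^j\rangle$. By (6) with $v^j=(N^j/m)x^j$, and by Lemma 4.1,

$$\sum_k(1-\rho^k)\le\eta\sum_jN^j\langle x^j,Q^j+C^j\rangle+m\iota\le4\eta H^2D+m\iota.$$

Substituting this into the previous display proves the lemma. ∎

### 4.4 Bound on Bonus

**Lemma 4.6.** $\mathrm{Bonus}\le3\gamma H^2SAK+2H\,\mathrm{Gap}$.

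*Proof.* The set $\mathcal P^k$ constrains each $(h,s,a)$ separately, so the maximizers in Algorithm 1 form a single element of $\mathcal P^k$. Under that element, $U^k_1(s_{\rm init})$ is the expected sum of $b^k$ along a run of $\pi^k$. Hence, by (2),

$$U^k_1(s_{\rm init})\le\sum_{h,s}\overline q^k_h(s)\,b^k_h(s)\le\sum_{h,s,a}\overline q^k_h(s,a)\,\beta^k_h(s,a)\le3\gamma H^2SA+2H\sum_{h,s}\big(\overline q^k_h(s)-\underline q^k_h(s)\big).$$

Sum over $k$. ∎

This completes the proof for known transitions.

### 4.5 Bound on Gap

We use the following fact about nonnegative numbers:

$$|y-z|\le\lambda\sqrt{z\alpha}+\mu\alpha\quad\Longrightarrow\quad|\sqrt y-\sqrt z|\le(\lambda+\sqrt\mu)\sqrt\alpha.\tag{11}$$

To see it, let $t=|\sqrt y-\sqrt z|>0$. Then $|y-z|\ge t\max\{t,\sqrt z\}$, so $t\le\lambda\sqrt\alpha+\mu\alpha/t$, which implies (11).

**Lemma 4.7.** *With probability at least $1-\delta/2$, we have $p\in\mathcal P^k$ for all $k$.*

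*Proof.* List the successor states of $(h,s,a)$ in arrival order, and pad the list with independent draws from $p_h(\cdot\mid s,a)$. The list is i.i.d., and $\bar p^k_h(\cdot\mid s,a)$ is computed from a prefix of it. For an empty prefix, (1) is vacuous.

Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10) states that the mean $\bar z$ of $n$ independent Bernoulli($z$) variables satisfies $|\bar z-z|\le\sqrt{2zt/n}+t/(3n)$ with probability at least $1-2e^{-t}$. For $t=2\iota$ and $\alpha=\iota/n$, this and (11) give

$$|\bar z-z|\le2\sqrt{z\alpha}+\alpha\le2\sqrt{\bar z\alpha}+7\alpha,$$

which implies (1). A union bound over $(h,s,a,s',n)$ costs $2HS^2AKe^{-2\iota}\le\delta/2$. ∎

For integers $n\ge0$ define

$$\varepsilon_n=\frac{256\,\iota}{\max\{1,n\}},\qquad f(n)=\min\big\{S,\ 2\sqrt{S\varepsilon_n}+2HS^2\varepsilon_n\big\},$$

and set

$$X_k=\frac1{HS}\sum_hf\big(n^k_h(s^k_h,a^k_h)\big)\in[0,1],\qquad F_k=HS\,\mathbb E_kX_k=\sum_{h,s,a}q^k_h(s,a)\,f\big(n^k_h(s,a)\big).$$

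**Lemma 4.8.** *On the good event, $\mathrm{Gap}\lesssim H^2S\sqrt{AK\iota}+H^3S^3A\iota^2+H^2S^2Am$.*

*Proof.* **One episode.** Fix $k$. For any nonnegative kernel $u$, let $q^u_1$ be the unit mass at $s_{\rm init}$, and let

$$q^u_{h+1}(s')=\sum_{s,a}q^u_h(s)\,\pi^k_h(a\mid s)\,u_h(s'\mid s,a).$$

This is monotone in $u$. In particular, if $u\le(1+1/H)p$ then $q^u_h\le e\,q^k_h$. In that case, adding up the changes in total mass over the steps gives

$$\big|\,\|q^u_h\|_1-1\big|\le e\sum_{h',s,a}q^k_{h'}(s,a)\,\Big|\sum_{s'}u_{h'}(s'\mid s,a)-1\Big|.\tag{12}$$

Let $p'\in\mathcal P^k$, and in the row $(h,s,a)$ write $n=n^k_h(s,a)$. Both $p$ and $p'$ satisfy (1), so (11) gives $|\sqrt{p'}-\sqrt p|\le\sqrt{\varepsilon_n}$. Consequently

$$|p'-p|\le\Delta:=2\sqrt{p\,\varepsilon_n}+\varepsilon_n\le p/H+2H\varepsilon_n.$$

Consider three kernels, all bounded by $(1+1/H)p$:

$$p^-=\max\{p-\Delta,0\},\qquad p^+=p+\min\{\Delta,p/H\},\qquad u=\min\{p',p^+\}.$$

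The row sums of $p^\pm$ differ from $1$ by at most $\min\{1,\sum_{s'}\Delta\}\le f(n)$. Since $0\le p'-u\le2H\varepsilon_n$, the row sums of $u$ differ from $1$ by at most $\min\{1,2HS\varepsilon_n\}\le f(n)/S$.

By (12), the nonnegative vector $q^{p'}_h-q^u_h$ therefore has mass at most $eF_k/S$. With monotonicity, this gives

$$q^{p^-}_h(s)\le q^{p'}_h(s)\le q^{p^+}_h(s)+eF_k/S.$$

The outer bounds do not depend on $p'$. Summing over $s$ and applying (12) to $p^\pm$ yields $\sum_s(\overline q^k_h(s)-\underline q^k_h(s))\le3eF_k$. Thus $\mathrm{Gap}\le3eH\sum_kF_k$.

**Summing over episodes.** Since $e^{-X_k}\le1-X_k/2$, inequality (5) gives

$$\sum_kF_k\le2\sum_{k,h}f\big(n^k_h(s^k_h,a^k_h)\big)+2HS\iota.$$

At the $i$th visit to a triple $(h,s,a)$, at most $m-1$ earlier visits are still pending, so its counter is at least $i-m$. As $f$ is nonincreasing, a triple visited $T$ times contributes to the last sum at most

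$$mS+\sum_{n=1}^Tf(n)\lesssim mS+\sqrt{S\iota T}+HS^2\iota^2.$$

There are $HSA$ triples and $HK$ visits in total. Cauchy–Schwarz now gives $\sum_kF_k\lesssim HS^2Am+HS\sqrt{AK\iota}+H^2S^3A\iota^2$. ∎

## 5 Future Work

Lemma 4.4 is useful because a modest shift makes all losses nonnegative. In the linear-$Q$ setting of LRS, which we have not treated, the estimates can be very negative, and it would be interesting to find a substitute. It also remains open whether the term $H^3S^2A\min\{d_{\max},\sqrt D\}$ can be removed from (4). It arises only because the visit counters ignore pending episodes.

## Appendix A: The Larger Learning Rate

This appendix is not used above. It treats the printed tuning from Remark 3.2, which the proof in LRS does not cover. The extra room comes from (10), which spends only half of the bonus.

**Theorem A.1.** *For unknown transitions, $\eta=H\eta_0$ and $\gamma=2\eta H$, bound (4) holds with probability at least $1-\delta$ after adding $H^8m^2\le H^8(1+d_{\max})^2$ to its right side.*

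*Proof.* Work on the good event. For this $\eta$, every term of (8) fits within (4) except $16\eta H^5(K+D)\le16H^3/\eta$. If $24\eta H^5m^2>1$, that term is $\mathcal O(H^8m^2)$ and we are done. So assume $24\eta H^5m^2\le1$.

Fix $(h,s)$ and put $g^k=\hat Q^k-B^k$, so that $\eta g^k\ge-1$. Let $\tau^j$ be the $\ell_1$ distance from $x^j$ to the normalization of $x^je^{-\eta g^j}$. Then

$$\tau^j\le2\langle x^j,|e^{-\eta g^j}-1|\rangle\le4\eta\langle x^j,\hat Q^j+B^j\rangle.$$

With $\xi^k=\sum_{j\in W^k}\tau^j$, we have $\|\pi^k-\pi^{k+d^k}\|_1+\|\pi^{k+d^k}-x^k\|_1\le\xi^k$. By (2), each of $x^k$, $r^kx^k$ and $r^k\pi^{k+d^k}$ is therefore within $\xi^k$ of $\pi^k$. In particular $\langle x^k,B^k\rangle\le U^k+3H^2\xi^k$. By (6) and Lemma 4.1,

$$\sum_k\xi^k\le4\eta HD+4m\iota+4\eta m\sum_k(U^k+3H^2\xi^k).$$

Since $12\eta mH^2\le1/2$, this gives

$$\sum_k\xi^k\le8\Big(\eta HD+m\iota+\eta m\sum_kU^k\Big).\tag{13}$$

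Next use $e^{-z}\le1-z+z^2$ for $z\ge-1$, the bound $(g^k)^2\le(\hat Q^k)^2+3H^2B^k$, and (10):

$$\begin{aligned}-\frac1\eta\ln\mathbb E_k\langle x^k,e^{-\eta g^k}\rangle&\ge\langle r^kx^k,Q^k-\beta^k/2\rangle-(1+3\eta H^2)\langle x^k,B^k\rangle\\&\ge\langle\pi^k,Q^k-B^k\rangle-b^k+\tfrac12\langle\pi^k,\beta^k\rangle-3\eta H^2U^k-\mathcal O(H^2\xi^k).\end{aligned}$$

Cancelling the shift $3H^2$ in (9) shows that the left sides sum to at most $3\iota/\eta+\sum_k\langle\pi^*,Q^k-B^k\rangle$. Also $\beta^k/2\ge3\eta H^2/y^k$, where $y^k=\overline q^k_h(s)+\gamma$. Together with (13), we obtain for an absolute constant $\kappa$

$$\mathrm{Reg}_h(s)\le\frac{3\iota}\eta+\kappa\eta H^3D+\kappa H^2m\iota+\eta H^2\sum_k\Big(\kappa m\,U^k_h(s)-\frac3{y^k}\Big).\tag{14}$$

Bonuses are nonnegative, so the recursion in Algorithm 1 shows that $U^k_1(s_{\rm init})$ is at least the expectation of $U^k_h(s_h)$ under $\pi^k$ and any $p'\in\mathcal P^k$. Hence $y^kU^k_h(s)\le U^k_1(s_{\rm init})+3\gamma H^2$. By the AM–GM inequality,

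$$\kappa m\,U^k_h(s)-\frac3{y^k}\le\frac{\kappa^2m^2}{12}\,y^k\,U^k_h(s)^2\lesssim m^2H^2\big(U^k_1(s_{\rm init})+\gamma H^2\big).$$

Since $\eta H^4m^2\le1/H$, the last term of (14) is at most $\mathcal O\big((\mathrm{Bonus}+\gamma H^2K)/H\big)$. Now (7) and Lemma 4.6 give

$$R_K\lesssim\frac{H\iota}\eta+\eta H^4D+\eta H^3SAK+H^3m\iota+H\,\mathrm{Gap}.$$

Finally $\eta H^4D\le H^3\sqrt D$, and the remaining terms fit within (4) as before. ∎
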